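# Exact random forest training in almost linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual estimate of the cost of a random forest, $n\log n$ per tree and feature, presumes balanced trees. Greedy trees need not be balanced, and the standard construction takes quadratic time in the worst case. In this article, we give a deterministic algorithm that builds exactly the same tree in time $Dn^{1+o(1)}$ on every data set with $n$ records and $D$ features. It covers regression and two-class classification, with sample weights, feature subsampling and ties. The restriction to two classes cannot be removed under standard hypotheses: three weighted classes require time $n^{3/2-o(1)}$, and an unrestricted number of classes requires time $n^{2-o(1)}$. In contrast, for fixed dimension and parameters, the data-driven multinomial random forest (DMRF) takes expected time $O(n\log n)$ per tree on all data.

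## 1. Introduction

Random Forest (RF) [1] aggregates classification or regression trees [2], each grown by repeatedly choosing the cut with the largest impurity reduction. Nearly all of its training time goes into this search. The standard algorithm scans every record of every node, so after sorting its cost is proportional to the sum of the depths of the records.

Chen and Wang [3] compare RF with several randomized variants, including their DMRF. They evaluate each cost for a completely balanced tree, find DMRF more expensive than RF, and name lower complexity as the goal of future work. Balance, however, is only the best case. With one feature and alternating labels, each greedy cut removes one record, and the scans take time of order $n^2$.

This leaves a basic question open: is the quadratic cost a property of the greedy tree, or only of the way it is computed? Removing one record changes the score of every cut on every feature, so it is not clear that a new scan can be avoided.

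In this article, we show that it can. For regression and for two classes, the exact greedy tree can be built in time almost linear in the size of the input, whatever its depth. To our knowledge, no subquadratic worst-case bound was known, even for one feature. We also prove conditional lower bounds that begin at three classes.

## 2. Related work

Louppe [4] analyzes the standard construction in the best case, in a model with uniformly distributed split sizes, and in the worst case, where it is quadratic. With one feature, the regression tree is the binary segmentation of changepoint analysis. Hocking [5] determines its best and worst cases at finite sample sizes; the worst case, attained by alternating labels, is again quadratic. Unbalanced cuts also occur on random data, where they are known as the end-cut preference [2,6,7].

The faster methods that we know change the tree. They restrict the thresholds to quantiles or histogram bins [8,9], accept approximately optimal cuts [10], or replace the scan by a gradient search [11]. The multinomial forest [12] and DMRF [3] draw cuts from softmax distributions, with consistency as the aim.

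The closest result in spirit is that of Hershberger and Snoeyink [13], who reduced Douglas–Peucker line simplification from quadratic to $O(n\log n)$ time using convex hulls. Their cut maximizes a linear function along one fixed sequence. Here the score is not linear, and a cut on one feature deletes records throughout the orders of the other features.

We use several classical ideas: heavy paths [14], the conversion of an online computation into batches of doubling size [15], and lower envelopes with Davenport–Schinzel bounds [16,17]. Two steps are specific to this problem. We guess many cuts before checking any of them, and we bound the size of an envelope whose curves are shifted against one another by deletions.

Section 3 presents the algorithm for two classes, and Section 4 treats regression. Section 5 studies more classes and DMRF. Section 6 concludes, and the proofs are in the appendix.

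## 3. Classification trees

### 3.1 Training sample and split rule

Record $i\in\{1,\dots,n\}$ has features $X_i\in\mathbb R^D$, a label $Y_i\in\{0,1\}$ and a weight $w_i>0$. A bootstrap sample is represented by its multiplicities, and the Bernoulli sample of [3] by unit weights. For a set $A$ of records, put
$$W(A)=\sum_{i\in A}w_i,\qquad S(A)=\sum_{i\in A}w_iY_i .$$

A *cut* of $A$ on feature $j$ is a partition into $L=\{i\in A:X_{ij}\le v\}$ and $R=A\setminus L$. It is *admissible* if each side has at least $k_0\ge1$ records and weight at least $w_0\ge0$. Its *score* is
$$G=\frac{S(L)^2}{W(L)}+\frac{S(R)^2}{W(R)}. \tag{1}$$
The Gini reduction equals $2\big(G-S(A)^2/W(A)\big)/W(A)$, so it ranks cuts in the same way.

A node $A$ of depth $h$ is offered an ordered list of features $F(h,\min A)$. From now on we consider only admissible cuts on offered features. One cut *beats* another if its score is larger. Ties go to the earlier feature in the list, and then to the smaller $|L|$. The *greedy tree* splits each node by its best cut until no cut remains.

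The table $F$ is arbitrary. If its entries are independent random lists, the greedy tree has the law of an RF tree. Indeed, distinct nodes use distinct entries, and the nodes of depth $h$ are determined by entries of smaller depth. An entry can be drawn when first requested and then stored.

We count arithmetic operations and comparisons. No roots are extracted. For integer inputs with $O(\log n)$ bits, all numbers used are ratios of integers with $O(\log n)$ bits.

### 3.2 Split point training process

The *size* of a cut is the number of records on its smaller side. A *$k$-cut* is a cut of size at most $2^k$. A *$k$-step* applies the best $k$-cut of the current node, removes the smaller child (the left one if they are equal), and moves to the other child. Successive $k$-steps form the *$k$-path*.

We keep the totals of the current node, together with doubly linked lists of its records sorted by each feature and by index. Removing a record takes time $O(D)$, and so does undoing the latest removal. A $k$-step takes time $O(D2^k)$, because only the two ends of each list need to be scanned.

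To follow the $k$-path, the algorithm guesses that it agrees with the $(k-1)$-path and checks the guess afterwards.

**Algorithm 1** PEEL$(k)$

```
1. If k = 0, make the 0-step if there is one, and return.
2. While this call has removed fewer than 2^k records:
3.     Call PEEL(k-1), and regard its steps as tentative.
4.     Find the first tentative step whose cut is beaten by a
       k-cut of the same node.
5.     If there is one, undo it and all later steps.
6.     If the tentative steps kept remove fewer than 2^(k-1) records:
7.         Make the k-step if there is one; otherwise leave the loop.
8. Undo any steps made after the total removed first reached 2^k.
9. Return the remaining steps.
```

**Algorithm 2** BUILD$(A,h)$

```
1. Sort the records of A, and make A the current node, at depth h.
2. Call PEEL(k) for the least k with 2^k >= |A|, and output its steps.
3. Call BUILD on each removed child, at the depth of that child.
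```

### 3.3 Leaf node label determination

Leaves are labeled by weighted majority. Stopping rules based on depth, node size, purity or impurity reduction are applied afterwards, by deleting subtrees.

Prediction is also fast. The cells along a path output by BUILD are nested boxes, so binary search finds where a query leaves that path. A branch meets at most $1+\log_2n$ such paths. Each prediction therefore takes time $O(D\log^2n)$.

### 3.4 Running time proof for classification trees

**Lemma 3.1:** PEEL$(k)$ returns the $k$-path up to the first node at which at least $2^k$ records have been removed or no $k$-cut exists. It removes fewer than $2^{k+1}$ records, and its loop runs at most twice.

A wrong guess is thus affordable, because it reveals a large cut. What remains is to carry out line 4 quickly.

**Definition 3.1:** A *batch of size $m$* consists of at most $m$ records, placed in at most $m$ ordered columns, and a sequence of at most $m$ operations. Each operation is the deletion of a record or a test. Let $x_t(u)$ and $y_t(u)$ be the sums of $w_i$ and $w_iY_i$ over the records in columns up to $u$ that are present at operation $t$.

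A test $t$ has an interval $I_t$ of columns, an affine function $\ell_t$, and a polynomial $q_t$ of degree at most two with $q_t(x_t(u))\ge0$ on $I_t$. Its *slack* is
$$\phi_t(u)=\ell_t(x_t(u))+\sqrt{q_t(x_t(u))}-y_t(u)\qquad(u\in I_t),$$
and $\phi_t(u)=+\infty$ outside $I_t$.

**Definition 3.2:** In a block of consecutive operations, the *winner* at column $u$ is the earliest test with the least slack at $u$. A *run* is a maximal interval of columns with the same winner. A block without tests has no runs.

**Lemma 3.2:** For any $t$, one can decide whether some step among the first $t$ tentative steps is beaten by computing the winners of at most $8D$ batches of size $2^{k+1}$. The additional time is $O(D2^k\log^2n)$.

**Lemma 3.3:** Let $a,b$ be tests and $J$ an interval of columns. Suppose that $x_a-x_b$ and $y_a-y_b$ are constant on $J\cap I_a\cap I_b$. Then $J$ splits into at most $s$ intervals on each of which the comparison of $\phi_a$ with $\phi_b$ has a fixed outcome. Here $s$ is an absolute constant. After $O(m\log m)$ preprocessing of the batch, these intervals can be found in time $O(\log^2m)$.

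Each slack can be very irregular, since it contains the partial sums of the labels. Lemma 3.3 holds because these sums cancel in the difference.

**Lemma 3.4:** For every $s$ there is a constant $C_s$ with the following property. If a sequence on $r$ symbols has no two equal neighbors and no alternating subsequence $a,b,a,b,\dots$ longer than $s$, then its length is at most $C_s\,r(1+\log^*r)$.

Lemma 3.4 is Szemerédi's theorem [17], and $\log^*$ is the iterated logarithm. Put
$$\Lambda(m)=\exp\sqrt{\log m\cdot\log(2+\log^*m)}=m^{o(1)}.$$

**Lemma 3.5:** In a batch of size $m$, every block of $b$ operations has at most $b\,\Lambda(m)^{O(1)}$ runs.

This is the main estimate. Lemma 3.4 does not apply directly, because two tests can cross again at each record deleted between them.

**Lemma 3.6:** If every block of $b$ operations has at most $\rho b$ runs, where $\rho\ge1$, then the winners of the batch can be computed in time $O(\rho m\log^3m)$.

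These lemmas give the main result.

**Theorem 3.1:** For every two-class training set, every table $F$ and all $k_0,w_0$, Algorithm 2 builds the greedy tree exactly, in time
$$Dn\,\Lambda(n)^{O(1)}=Dn^{1+o(1)}.$$
A forest of $M$ trees can therefore be trained in time $MDn^{1+o(1)}$.

## 4. Regression trees

### 4.1 Regression algorithm

Now let $Y_i\in\mathbb R$. For $\lambda\ge0$, use the score
$$G_\lambda=\frac{S(L)^2}{W(L)+\lambda}+\frac{S(R)^2}{W(R)+\lambda}. \tag{2}$$
For $\lambda=0$, this is the least squares criterion of CART and RF. With second derivatives of a loss as weights, it is the exact greedy criterion of boosted trees [8]. A leaf $A$ predicts $S(A)/(W(A)+\lambda)$, and the two algorithms are unchanged.

### 4.2 Running time proof for regression trees

**Theorem 4.1:** Theorem 3.1 holds for arbitrary real labels and the score (2).

With one feature, all deletions occur at the ends of the order, which gives a better bound.

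**Theorem 4.2:** For $D=1$, the running time is $O(n\log^7n)$. In particular, this bound holds for the complete least squares binary segmentation of any sequence.

## 5. Computational complexity analysis

### 5.1 More than two classes

With $c$ classes, let $S(A)\in\mathbb R^c$ be the vector of class weights. The Gini score is then (1), with squared Euclidean norms in the numerators.

**Theorem 5.1:** For each fixed $c$ there is $\varepsilon_c>0$ such that the greedy Gini tree can be built in time $O(Dn^{2-\varepsilon_c})$.

For lower bounds we use two standard hypotheses, on a machine with words of logarithmic length.

**APSP hypothesis.** All-pairs shortest paths on $\nu$ vertices, with polynomially bounded integer weights, cannot be computed in time $O(\nu^{3-\varepsilon})$ for any $\varepsilon>0$. By [20], the same then holds for deciding whether three $\nu\times\nu$ matrices with polynomially bounded integer entries satisfy $A_{ik}+B_{jk}+C_{ij}>0$ for some $i,j,k$.

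**Orthogonal vectors (OV) hypothesis.** For each $\varepsilon>0$ there is $C$ such that no algorithm with time $O(m^{2-\varepsilon})$ decides whether two lists of $m$ vectors in $\{0,1\}^{\lceil C\log m\rceil}$ contain an orthogonal pair, one from each list. This follows from the strong exponential time hypothesis [21].

In the next two theorems, all features are offered, $k_0=1$ and $w_0=0$.

**Theorem 5.2:** Assume the APSP hypothesis, and let $\varepsilon>0$. No algorithm builds the greedy Gini tree in time $O(n^{3/2-\varepsilon})$ for three classes, two features and polynomially bounded integer weights.

**Theorem 5.3:** Assume the OV hypothesis. For each $\varepsilon>0$ there is $C$ such that no algorithm builds the greedy Gini tree in time $O(n^{2-\varepsilon})$ for at most $C\log n$ classes, one feature and unit weights.

### 5.2 Comparison with DMRF

At each node, DMRF makes the greedy cut with probability $p$. Otherwise it makes a *multinomial split*: it selects a feature that has admissible cuts, and draws one of them with probability proportional to $e^{B_2\tilde I}$. Here $\tilde I\in[0,1]$ is the normalized impurity reduction. The convention of [3], which stops when a child is too small, is the case $k_0=1$ followed by a stopping rule. We count an exponential or a random draw as one operation.

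**Theorem 5.4:** Let $\Gamma=2e^{B_2}D(1+\log_{4/3}n)$. On every training set:

1. For any number of classes and $p<1$, the standard algorithm builds a DMRF tree in expected time $O(Dn\Gamma/(1-p))$.
2. For two classes, a DMRF tree can be built in expected time $Dn\Gamma\Lambda(n)^{O(1)}$, uniformly in $p\in[0,1]$.

The table gives worst-case times per tree, for fixed $D\ge2$, $p<1$ and $B_2$.

| Tree | Standard algorithm | New algorithm | Conditional lower bound |
|---|---|---|---|
| RF, regression or two classes | $n^2$ | $n^{1+o(1)}$ | — |
| RF, fixed $c\ge3$, weighted | $n^2$ | $n^{2-\varepsilon_c}$ | $n^{3/2-o(1)}$ |
| RF, any number of classes | $n^2$ | — | $n^{2-o(1)}$ |
| DMRF, any number of classes | $n\log n$ in expectation | — | — |

For many classes, the worst case thus reverses the ranking of RF and DMRF that balanced trees suggest.

## 6. Conclusion

This article establishes three things.

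1. Exact greedy trees for regression and for two classes can be built in almost linear time on all data.
2. Under the APSP hypothesis, weighted Gini trees admit such an algorithm only for two classes. Under the OV hypothesis, quadratic time is essentially optimal when the number of classes is unrestricted.
3. The randomization of DMRF avoids these lower bounds.

The results are asymptotic. We have not implemented the algorithm, and the standard one is faster on balanced trees. The lower bounds concern a prescribed training set and say nothing about a randomly resampled one. The entropy criterion and the unweighted regression criterion of [3] are not covered. It remains open whether $n^{o(1)}$ can be replaced by a power of $\log n$ when $D\ge2$.

## References

[1] L. Breiman. Random forests. *Machine Learning* 45, 2001.

[2] L. Breiman, J. Friedman, R. Olshen, C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

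[3] J. Chen, X. Wang. Data-driven multinomial random forest. arXiv:2304.04240.

[4] G. Louppe. *Understanding Random Forests: From Theory to Practice*. arXiv:1407.7502.

[5] T. D. Hocking. Finite sample complexity analysis of binary segmentation. arXiv:2410.08654.

[6] H. Ishwaran. The effect of splitting on random forests. *Machine Learning* 99, 2015.

[7] M. Cattaneo, J. Klusowski, P. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

[8] T. Chen, C. Guestrin. XGBoost: a scalable tree boosting system. *KDD*, 2016.

[9] G. Ke et al. LightGBM: a highly efficient gradient boosting decision tree. *NeurIPS*, 2017.

[10] M. Bressan, G. Damay, M. Sozio. Fully-dynamic decision trees. *AAAI*, 2023.

[11] lightRF: accelerating random forests with continuous optimization. arXiv:2612.10101.

[12] Y. Li et al. Multinomial random forest: toward consistency and privacy-preservation. arXiv:1903.04003.

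[13] J. Hershberger, J. Snoeyink. Speeding up the Douglas–Peucker line-simplification algorithm. *Symposium on Spatial Data Handling*, 1992.

[14] D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.

[15] M. Fischer, L. Stockmeyer. Fast on-line integer multiplication. *J. Comput. Syst. Sci.* 9, 1974.

[16] M. Sharir, P. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

[17] E. Szemerédi. On a problem of Davenport and Schinzel. *Acta Arithmetica* 25, 1974.

[18] J. Driscoll, N. Sarnak, D. Sleator, R. Tarjan. Making data structures persistent. *J. Comput. Syst. Sci.* 38, 1989.

[19] S. Meiser. Point location in arrangements of hyperplanes. *Information and Computation* 106, 1993.

[20] V. Vassilevska Williams, R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *J. ACM* 65, 2018.

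[21] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.

## Appendix

We use the following identity, valid for $a,b>0$ and for scalars or vectors $y,S$:
$$\frac{\|y\|^2}{a}+\frac{\|S-y\|^2}{b}=\frac{\|S\|^2}{a+b}+\frac{a+b}{ab}\Big\|y-\frac{aS}{a+b}\Big\|^2. \tag{3}$$

For each batch, we store a balanced tree of partial sums over the columns, copying one root-to-leaf path at each deletion [18]. This takes time $O(m\log m)$. Any $x_t(u)$ or $y_t(u)$, and the corresponding number of records, can then be read in time $O(\log m)$.

**The proof of Lemma 3.1:**

We use induction on $k$, the case $k=0$ being immediate. A $(k-1)$-step whose cut is beaten by no $k$-cut is also a $k$-step. Hence every step that is kept is a $k$-step.

The loop ends only when the total removed has reached $2^k$ or no $k$-cut exists, and line 8 truncates the path at the required node. The total is less than $2^k$ before the last step, and that step removes at most $2^k$ records.

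Suppose that the condition in line 6 holds. If a step was undone, then some $k$-cut of the current node beats its best $(k-1)$-cut. If none was undone, then PEEL$(k-1)$ stopped because the current node has no $(k-1)$-cut. In both cases, the best $k$-cut, if it exists, has size greater than $2^{k-1}$.

Thus each pass either leaves the loop or removes at least $2^{k-1}$ records. There are at most two passes. □

**The proof of Lemma 3.2:**

Let $A_0$ be the node before the tentative steps. By Lemma 3.1, these steps remove fewer than $2^k$ records. Fix a feature $j$, and consider first the cuts with $|L|\le2^k$.

As columns, take the distinct values $v$ of this feature in $A_0$ such that
$$\#\{i\in A_0:X_{ij}\le v\}\le2^{k+1}.$$
Place each record having such a value in its column. These records are found by temporarily undoing the steps and reading at most $2^{k+1}+1$ entries of the sorted list. At any tentative node, each cut with $|L|\le2^k$ is represented by the column $\max_{i\in L}X_{ij}$.

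Consider a step at which $j$ is offered. Let its node have totals $W,S$, and let its cut have score $g$. Put
$$\ell(x)=\frac{Sx}{W},\qquad q(x)=\Big(g-\frac{S^2}{W}\Big)\frac{x(W-x)}{W}.$$
By (3), $q\ge0$ on $[0,W]$. A cut with left totals $(x,y)$ has score greater than $g$ exactly when $|y-\ell(x)|>\sqrt{q(x)}$. The same equivalence holds with weak inequalities.

The size and weight of the left side are monotone in the column. Hence the columns giving admissible cuts with $|L|\le2^k$ form an interval $I$. Those that would win a tie against the tentative cut form a subinterval $I'$. Both are found by binary search.

Form a batch by listing, for each of the first $t$ steps, the test $(I,\ell,q)$ if $j$ is offered, followed by the step's deletions that lie in our columns. Form a second batch with $I'$ in place of $I$. Each has at most $2^{k+1}$ operations.

A cut under consideration with $y\ge\ell(x)$ beats its step exactly when it has negative slack in the first batch or nonpositive slack in the second. To detect either event, it suffices to inspect the winner at each column.

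Negating the labels handles $y\le\ell(x)$, and reversing the order handles $|R|\le2^k$. This gives eight batches per feature. □

**The proof of Lemma 3.3:**

Split $J$ at the endpoints of $I_a$ and $I_b$. Only the part in $I_a\cap I_b$ needs attention. There, with $x=x_a(u)$, the hypothesis gives
$$\phi_a(u)-\phi_b(u)=\sqrt{P(x)}-\sqrt{Q(x)}+\ell(x),$$
where $P,Q$ have degree at most two and $\ell$ is affine.

Suppose that $\ell\ge0$, and put $E=P+\ell^2-Q$. The difference has the sign of $E+2\ell\sqrt P$. This is positive if $E>0$, and otherwise has the sign of $4\ell^2P-E^2$. If $\ell<0$, apply the same argument to the negative of the difference. The comparison is therefore determined by the signs of five polynomials in $x$, each of degree at most four.

Since $x_a(u)$ is nondecreasing in $u$, the columns can be partitioned according to the sign of such a polynomial $f$. Treat $f^{(4)},f^{(3)},\dots,f$ in turn. Inductively, the derivatives already treated have constant sign on the real interval spanned by each current part. The next one is then monotone on that interval, so binary search splits the part into at most three on which its sign is constant.

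This uses $O(1)$ binary searches, each probe costing $O(\log m)$. □

**The proof of Lemma 3.5:**

Let $N(b)$ be the largest number of runs in a block of at most $b$ operations of the batch. Put $\beta=\max\{2,C_s(1+\log^*m)\}$ and fix an integer $r\ge2$. We claim that
$$N(r^h)\le\beta r\big(N(r^{h-1})+r^h\big). \tag{4}$$

Take a block of at most $r^h$ operations. Place a boundary just before each column containing a record deleted in the block. These boundaries, at most $r^h$ in number, divide the columns into *strips*.

Within a strip, any two tests $a<b$ of the block satisfy the hypothesis of Lemma 3.3. Where $a$ wins we have $\phi_a\le\phi_b$, and where $b$ wins we have $\phi_a>\phi_b$. So they form no alternation longer than $s$. By Lemma 3.4, a strip with $v$ distinct winners contains at most $\beta v$ runs.

Now divide the block into at most $r$ consecutive groups, each with at most $r^{h-1}$ operations. The winner of the block at a column is also the winner of its own group there. Each group has at most $N(r^{h-1})$ runs, and cutting them at the strip boundaries adds at most $r^h$ pieces. The numbers $v$ therefore sum over the strips to at most $r(N(r^{h-1})+r^h)$. This proves (4).

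Since $N(1)\le1$, induction gives $N(r^h)\le(h+1)\beta^hr^{h+1}$. For $b\le m$, take $h=\lceil\log_rb\rceil$ to obtain
$$N(b)\le b\,r^2(h+1)\beta^h.$$
Choose $r=\lceil\exp\sqrt{\log m\log\beta}\,\rceil$. Then $r$, $h+1$ and $\beta^h$ are all at most $\Lambda(m)^{O(1)}$. □

**The proof of Lemma 3.6:**

Split a block of $b$ operations into halves, and compute their lists of runs recursively. Overlay these two lists with the strip boundaries of the whole block. This gives $O(\rho b)$ intervals.

On each interval at most two tests compete, and Lemma 3.3 applies to them. Resolve the comparison and join neighboring intervals with the same winner. The merge costs $O(\rho b\log^2m)$, and there are $O(\log m)$ levels of recursion. □

**The proof of Theorem 3.1:**

In BUILD, $2^k\ge|A|$. Thus every cut is a $k$-cut, and the total removed never reaches $2^k$. By Lemma 3.1, PEEL$(k)$ follows the greedy tree from $A$ to a leaf. Induction on $|A|$ proves correctness.

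Let $\rho=\Lambda(n)^{O(1)}$ be the factor given by Lemma 3.5 for batches of size at most $4n$. Line 4 is carried out by binary search on $t$ in Lemma 3.2. By Lemma 3.6, it costs $O(D2^k\rho\log^4n)$, which dominates the other nonrecursive work. The time of PEEL therefore satisfies
$$T(k)\le2T(k-1)+O(D2^k\rho\log^4n).$$
Hence $T(k)=O(D2^k\rho\log^5n)$.

Each recursive call of BUILD receives at most half of the records of its caller. Every record thus belongs to at most $1+\log_2n$ calls, and the total time, including sorting, is
$$O(Dn\rho\log^6n). \tag{5}$$
The logarithms are absorbed in $\Lambda(n)^{O(1)}$. □

**The proof of Theorem 4.1:**

None of the preceding proofs uses $Y_i\in\{0,1\}$. In Lemma 3.2, apply (3) with $a=x+\lambda$ and $b=W-x+\lambda$. Since $a+b$ does not depend on $x$, the resulting $\ell$ is again affine and $q$ again has degree at most two. The rest is unchanged. □

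**The proof of Theorem 4.2:**

With one feature, a deleted record lies below or above all surviving records. For tests $a<b$, every column in $I_b$ defines a cut with survivors on both sides. Hence $x_a-x_b$ and $y_a-y_b$ are constant on $I_b$.

Lemma 3.3 then applies to the entire range of columns. By Lemma 3.4, we may take $\rho=O(1+\log^*n)$ in (5). □

**The proof of Theorem 5.1:**

Lemma 3.1 holds for any score. Form the columns, deletions and intervals $I,I'$ as in Lemma 3.2, now with $y\in\mathbb R^c$. The comparison of a score with $g$ is given by the sign of
$$W\|y\|^2-2x\langle S,y\rangle+x\|S\|^2-gx(W-x).$$
After any translation of $(x,y)$, this is an affine function of
$$z=(x,x^2,y,xy,\|y\|^2)\in\mathbb R^{2c+3}.$$

Divide a batch of size $m$ into blocks of $b$ operations. At the start of each block, compute $z$ for all columns in time $O(m)$. Cut the columns at the block's deletions and at the endpoints of its test intervals. In each of the resulting $O(b)$ strips, every active test is a fixed open or closed halfspace for $z$.

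In fixed dimension, $b$ hyperplanes can be preprocessed in time $b^{O(1)}$ so that the face of their arrangement containing a query point is found in time $O(\log b)$ [19]. Mark the faces on which some tentative step is beaten, and locate each column.

One block costs $O(b^{K}+m\log m)$, where $K=K(c)\ge2$. With $b=\lceil m^{1/K}\rceil$, the batch costs $O(m^{2-1/K}\log m)$. The recursion in the proof of Theorem 3.1 now gives the result for any $\varepsilon_c<1/K$. □

**The proof of Theorem 5.2:**

*Items.* Give $\mathbb R^2$ the inner product $\langle v,v'\rangle=2v_1v_1'+6v_2v_2'$. An *item* of weight $w>0$ and vector $v$ stands for three records with common features and class weights
$$w(1,1,1)+\delta\,(v_1+v_2,\;v_2-v_1,\;-2v_2).$$
We choose one $\delta>0$ small enough that all these weights are positive. A child with item totals $(w,v)$ contributes $w+\delta^2\|v\|^2/(3w)$ to the Gini score. Cuts are therefore ranked by
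$$\|v_L\|^2/w_L+\|v_R\|^2/w_R. \tag{6}$$

*Encoding a triangle.* Let the entries of $A,B,C$ be bounded by $U=\nu^{O(1)}$, with $U\ge1$, and put $Q=3U$. Order the columns $u=(i,l)$ and the times $t=(j,k)$ lexicographically, and number both from $1$ to $\nu^2$. Define
$$P_t(u)=(l,\;A_{il}+C_{ij}-Ql^2),\qquad e_k=(Qk,\;1/6),$$
$$y_t(u)=P_t(u)+He_k,\qquad R_t=H^2\|e_k\|^2+2H\big(Qk^2-B_{jk}+\tfrac12\big).$$
Here $H=\nu^{O(1)}$ is at least $100U$ and at least $2\max\|P_t(u)\|^2$. Then $R_t\ge1$, and
$$\|y_t(u)\|^2-R_t=2H\big(A_{il}+B_{jk}+C_{ij}-Q(k-l)^2-\tfrac12\big)+\|P_t(u)\|^2. \tag{7}$$
This is at least $H$ if $l=k$ and $A_{ik}+B_{jk}+C_{ij}>0$. Otherwise it is at most $-H/2$.

*The data.* Let $\Omega$ be a sufficiently large power of $\nu$. Add a final time and a final column, both numbered $f=\nu^2+1$. Put $y_f(u)=0$ for $u<f$. For all $t\le f$, put $y_t(0)=0$, and let $y_t(f)$ be $(1/\Omega,0)$ for odd $t$ and zero for even $t$. Write $z_t(u)=y_t(u)-y_t(u-1)$.

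The items form groups $1,\dots,f$. Feature 1 is the group of an item, and feature 2 is its column.

- For $t<f$, group $t$ has an item with vector $z_t(u)-z_{t+1}(u)$ in each column where this vector is nonzero. Its items share the total weight $1/(\Omega R_t)$ equally. Their vectors sum to $\pm(1/\Omega,0)$.
- Group $f$ has an item with vector $z_f(u)$ in every column. Its weight is $\Omega$ in the first and last columns, and $1$ in the others.

For $t<\nu^2$, a group has at most two items if $j$ does not change at the next time, and at most $\nu+1$ items if it does. The last two groups have at most $f$ items each. Hence $n=O(\nu^2)$.

*The greedy path.* Consider the node formed by groups $t,\dots,f$, where $t<f$. Its vector sum up to column $u$ is $y_t(u)$. Multiply (6) by $\Omega/2$. Up to errors $\nu^{O(1)}/\Omega$, the resulting values are:

- $\|y_t(u)\|^2$ for the cut after column $u$;
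- $R_t$ for the cut after group $t$;
- at most $(1/R_t+1/R_{t+1})^{-1}\le R_t-\nu^{-O(1)}$ for a cut after a later group.

By (7), the tree removes groups $1,\dots,\nu^2$ one at a time, using feature 1, exactly when there is no positive triangle.

We can take $\delta$ inverse polynomial in $\nu$, so the deciding comparisons have inverse polynomial margins. The Gini score has bounded partial derivatives in the class weights. We may therefore scale and round all weights to polynomially bounded positive integers. A tree algorithm with time $O(n^{3/2-\varepsilon})$ would then decide the triangle problem in truly subcubic time. □

**The proof of Theorem 5.3:**

Let $a_1,\dots,a_m$ and $b_0,\dots,b_{m-1}$ be the two lists in $\{0,1\}^d$, where $d=\Theta(\log m)$ and $m$ is large. Put $b_m=0$ and $N=2dm$.

*From a path to a data set.* Consider the positions
$$0,1,\dots,m,\qquad N/2+1,\dots,N/2+m,\qquad N.$$
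We will assign to each position a vector $S_u\in\mathbb Z^k$, with $k=O(d)$ and $S_N=0$. For consecutive positions $u<u'$, every coordinate of $\Delta=S_{u'}-S_u$ will have absolute value at most $d^3(u'-u)$.

Use $2k$ classes $(l,\pm)$. For each such pair of positions, create $d^3(u'-u)\pm\Delta_l$ records of class $(l,\pm)$, all with feature value $u'$. Then $n=2kd^3N=O(md^5)$.

A child of length $a$ and displacement $\Delta$ contributes $d^3a+\|\Delta\|^2/(kd^3a)$ to the Gini score. By (3), the cuts $u$ of the node $(t,N]$ are ranked by
$$G(t,u)=\frac{N-t}{(u-t)(N-u)}\Big\|S_u-S_t+\frac{u-t}{N-t}S_t\Big\|^2=\frac{\|p_u-p_t\|^2}{\tau_u-\tau_t}, \tag{8}$$
where $p_u=NS_u/(N-u)$ and $\tau_u=N^2/(N-u)$.

*Vectors of prescribed length.* For large $H$, let $r=\lfloor\log_2H\rfloor$ and $\sigma=\sum_{i<r}4^i\le H^2/3$. For each $T\in[H^2/2,2H^2]$ there is $V(T)\in\mathbb Z^{r+1}$ such that
$$\|V(T)\|^2=T+O(1),\qquad V_i(T)=2^i+O(1)\quad(0\le i<r),\qquad V_r(T)=\lfloor\sqrt{T-\sigma}\rfloor.$$

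To see this, start with $V_i=2^i$. The deficit $T-\|V\|^2$ is at most $12\cdot2^{r-1}$. For $i=r-1,\dots,2$, increase $V_i$ as far as possible while keeping the deficit nonnegative. If the deficit was at most $12\cdot2^i$, the increase is at most $6$. The new deficit is then at most $2^{i+1}+13\le12\cdot2^{i-1}$. The final deficit is bounded, as claimed.

When $T$ changes to $T'$, the last coordinate changes by $O(1+|T-T'|/H)$, and each other coordinate by $O(1)$.

*The path.* Let $g=d^2+g_0$, where $g_0$ is a sufficiently large constant multiple of $d$. For $0\le t\le m$ and $u=N/2+i$, define, in five groups of coordinates,
$$S_t=\big(b_t,\;d\cdot\mathbf 1\{t\text{ odd}\},\;V(T_t),\;Z_t,\;0\big),\qquad S_u=\big(d^3a_i,\;0,\;0,\;0,\;V(T_u)\big),$$
where
$$T_t=(1-t/N)^2\,g\,(3N/2-\tau_t),$$
$$T_u=(1-u/N)^2\big(g(\tau_u-3N/2)+d^3\big)-d^6\|a_i\|^2.$$
We use $H^2=gN/2$ for $V(T_t)$ and $H^2=gN/8$ for $V(T_u)$. In both cases the targets are $(1+o(1))H^2$. Consecutive targets differ by $O(g)$ in the first case and by $d^{O(1)}$ in the second, so each coordinate of $V$ moves by $O(1)$.

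In particular, the squared step of $(b_t,V(T_t))$ is at most $g_0$. By the four-square theorem, we can choose $Z_t\in\mathbb Z^4$, starting from zero, so that the squared step of $(b_t,V(T_t),Z_t)$ is exactly $g_0$. Always moving in the direction of zero keeps each coordinate of $Z_t$ within $\sqrt{g_0}$ of zero.

The required bounds on $\Delta$ now hold, including across the two long gaps, since all vectors have norm $O(\sqrt{gN})$. Moreover,
$$\|S_{t+1}-S_t\|^2=g,\qquad \|S_t\|^2=T_t+O(g),$$
$$\|p_t\|^2=g(3N/2-\tau_t)+O(g),\qquad \|p_u\|^2=g(\tau_u-3N/2)+d^3+O(1).$$

*The greedy path.* Fix $t<m$. We have
$$2\langle S_{t+1}-S_t,S_t\rangle=\|S_{t+1}\|^2-\|S_t\|^2-g=O(g).$$
The first expression in (8) therefore gives $G(t,t+1)=g+O(g/N)$.

If $2\le h\le m-t$, then
$$\|S_{t+h}-S_t\|\le d+O(\sqrt d)+O\big(h\sqrt{g/N}\big).$$
Since $h/N\le1/(2d)$, formula (8) gives $G(t,t+h)\le g/h+o(g)<G(t,t+1)$.

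Finally, for $u=N/2+i$, the norm formulas and $\tau_u-\tau_t=O(N)$ give
$$(\tau_u-\tau_t)\big(G(t,u)-G(t,t+1)\big)=d^3-2\langle p_u,p_t\rangle+O(d^2).$$
The inner product is zero if $a_i$ and $b_t$ are orthogonal, and at least $2d^3$ otherwise. So the cut $u$ beats the cut $t+1$ exactly when these two vectors are orthogonal.

The tree therefore begins with the successive cuts $1,2,\dots,m$ exactly when there is no orthogonal pair. The data set has $O(m\log^5m)$ records and $O(\log m)$ classes. A tree algorithm with time $O(n^{2-\varepsilon})$, where we may assume $\varepsilon<1$, would solve the OV problem in time $O(m^{2-\varepsilon/2})$. Choosing $d$ from the OV hypothesis for $\varepsilon/2$ completes the proof. □

**The proof of Theorem 5.4:**

The number of admissible cuts on a feature cannot increase from a node to its child. Suppose that a multinomial split selects a feature with $v$ admissible cuts. Call the split *central* if both children have at most $3v/4$ admissible cuts on that feature.

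The $i$-th cut leaves at most $i-1$ and $v-i$ cuts in the two children, so at least half of the choices are central. All softmax weights lie in $[1,e^{B_2}]$. Given the past, the split is thus central with probability at least $e^{-B_2}/2$.

A branch contains at most $D(1+\log_{4/3}n)$ central splits. Hence the expected number of multinomial splits above any fixed record is at most $\Gamma$.

At each node with an admissible cut, a multinomial split is made with conditional probability $1-p$. The expected depth of a record is therefore at most $\Gamma/(1-p)$. After the initial sorting, a node $A$ can be scanned and partitioned in time $O(D|A|)$ for any number of classes, because moving one record changes one class weight on each side. This proves the first assertion.

For the second, include the Bernoulli choices in the table $F$, and let PEEL treat a multinomial node as having no cut. When the path of BUILD ends at such a node, split it by a full scan and call BUILD on both children. The expected number of calls containing a given record is at most $1+\log_2n+\Gamma$. Each call on a node $A$ costs $D|A|\Lambda(n)^{O(1)}$, and summing over the calls proves the assertion. □
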